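# LoRA in the NTK Regime is Trainable at Nearly the Minimum Rank of Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent kernel (NTK) regime, low-rank adaptation (LoRA) is known to be trainable at rank about $\sqrt N$ on $N$ data points. This is a worst-case bound, and a particular model and dataset may need far less. For every model and every set of training inputs, we study the least rank that matches full fine-tuning on all labels, and show: (i) up to a logarithm, which is necessary, this rank equals a parameter count on the densest block of the gradient space; (ii) at twice this rank, gradient descent on the unperturbed loss, started from a large two-sided Gaussian initialization, reaches the loss of full fine-tuning; (iii) with weight decay, a polynomial-time algorithm comes within a factor $1+\varepsilon$ of the optimal objective at polylogarithmically many times the least rank sufficient for that objective, and its output keeps the generalization guarantee of full fine-tuning.

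## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a pre-trained weight matrix $W_0$ by learning an update $\mathbf u\mathbf v^\top$ whose factors have $r$ columns. The cost of the adapter is proportional to $r$, so the basic question is how small $r$ can be.

Jang, Lee, and Ryu (2024) gave a worst-case answer in the NTK regime. With $N$ data points and $K$ outputs, full fine-tuning has a solution with $r(r+1)/2\le KN$. Above this threshold, a generically perturbed LoRA loss has no spurious local minima. They left a better understanding of the minimum rank as an open problem. Their threshold does not depend on the model or the inputs, and it exceeds $1400$ when $KN=10^6$.

Two questions remain for a given model and given inputs. What is the least rank at which LoRA can express everything that full fine-tuning can? Can solutions of about that rank be found? Minimizing the rank for one prescribed label vector is NP-hard, since it includes finding the sparsest solution of a linear system (Natarajan, 1995). We show that the least rank that works for *all* labels is tractable.

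**Contribution.** We make no genericity, randomness, or restricted isometry assumption on the model or the data.

First, we define a density $\rho$, which is the largest number of constraints per row and column in any block of the gradient space. The minimum rank lies between $\rho$ and $O((1+\rho)\log (2KN))$, and the logarithm cannot be removed (Theorem 3.1).

Second, gradient descent (GD) reaches the loss of full fine-tuning at twice the minimum rank (Theorem 4.1). Moreover, if rank $r$ can fit all labels with updates of polynomial norm, then for every fixed $J$, GD at rank $\tilde O(r(KN)^{1/J})$ needs only polynomially many steps (Corollary 4.3).

Third, we prove an instance-optimal form of the Barvinok–Pataki rank reduction used by Jang et al. Any update can be converted in polynomial time into one with the same training predictions, at most $1+\varepsilon$ times the nuclear norm, and rank within a polylogarithmic factor of the best bound valid for all labels on these inputs (Theorem 5.1).

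The GD results concern lazy training without weight decay. The result with weight decay uses semidefinite programming.

### 1.1 Prior works

**Theory of LoRA.** Zeng and Lee (2024) study expressive power, and Malladi et al. (2023) compare the kernels of LoRA and full fine-tuning. Kim et al. (2025) and Zhang et al. (2026) obtain landscape guarantees from restricted strong convexity and smoothness, assuming a low-rank minimizer. Nguyen-Chi et al. (2026) bound the rank of minimizers through the linear maps by which a network observes its update. Park (2026) argues for a threshold based on the count $r(m+n)-r^2$ when the features are generic or Gaussian. To our knowledge, no earlier upper bound is matched by a lower bound on every instance.

**Generic ranks and spaces of matrices.** For matrix completion, Bernstein et al. (2020) bound generic ranks by dimension counts and graph cores. Theorem 3.1 treats arbitrary spaces of matrices. Its comparison of maximum and generic rank follows the idea of Blekherman and Teitler (2015). Its upper bound uses a lemma that goes back to Flanders (1962) and is basic to noncommutative rank (Fortin and Reutenauer, 2004). Amsel et al. (2025) show that a $q$-dimensional matrix family can be learned from $\tilde O(\sqrt q)$ adaptive two-sided matrix–vector products, a related worst-case bound.

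**Rank reduction.** The square-root bound is due to Barvinok (1995) and Pataki (1998). Gaussian rounding gives approximate versions (So et al., 2008), and better bounds are known for special sparsity patterns (Tang and Toh, 2024). Theorem 5.1 is analogous to the theorem of Bansal (2010) in discrepancy theory, where an algorithm for one instance competes with the worst case over a family of related instances.

**Lazy training.** Passing from a surjective Jacobian to convergence of GD is standard (Chizat et al., 2019; Oymak and Soltanolkotabi, 2019). Our contribution there is to determine when the Jacobian is surjective and to bound its condition number.

### 1.2 Organization

Section 2 sets up the problem. Section 3 determines the minimum rank. Section 4 analyzes GD. Section 5 treats weight decay, and Section 6 treats generalization. The appendices contain the omitted proofs.

## 2 Problem setting and preliminaries

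**Matrix notation.** We write $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear, and operator norms. For subspaces $E\subseteq\mathbb R^m$ and $F\subseteq\mathbb R^n$, the *block* $E\otimes F$ consists of the matrices with columns in $E$ and rows in $F$. The orthogonal projection onto $E$ is $P_E$. We set $d=m+n$ and $\ln_+x=\max(\ln x,0)$.

**NTK regime.** We use the linearized empirical risk of Jang et al.,
$$\hat L(\delta)=\frac1N\sum_{i=1}^N\ell\big(f_{\mathbf W_0}(X_i)+\langle \mathbf G(X_i),\delta\rangle,\,Y_i\big),\qquad \delta\in\mathbb R^{m\times n}.$$
The loss $\ell$ is convex and non-negative. Each $\mathbf G(X_i)$ consists of the $K$ gradient matrices $\mathbf G^{(j)}(X_i)$. When several layers are adapted, these matrices are block diagonal and the factors of the layers are stacked, so $\delta=\mathbf u\mathbf v^\top$ covers rank $r$ in every layer. Weight decay adds $\frac\lambda2(\|\mathbf u\|_F^2+\|\mathbf v\|_F^2)$, whose minimum over the factorizations of $\delta$ is $\lambda\|\delta\|_*$ (Recht et al., 2010).

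**Gradient space.** Let
$$\mathcal S=\operatorname{span}\{\mathbf G^{(j)}(X_i)\},\qquad 1\le M=\dim\mathcal S\le KN,$$
and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Write $\delta\sim\delta'$ if $\Pi\delta=\Pi\delta'$. This holds exactly when the two updates give the same predictions on all training inputs.

**Minimum ranks.** For $\eta\ge0$ and $\Gamma\ge1$, we define three ranks. Each is the least $r$ such that every $\delta$ has some $\delta'\sim\delta$ of rank at most $r$, subject to the following condition.

| Rank | Condition on $\delta'$ |
|---|---|
| $r_\infty$ | none |
| $s_\Gamma$ | $\lVert\delta'\rVert_*\le\Gamma\lVert\delta\rVert_F$ |
| $r_\eta$ | $\lVert\delta'\rVert_*\le(1+\eta)\lVert\delta\rVert_*$ |

We set $s_\Gamma=\infty$ if no rank works. The rank reduction of Jang et al. gives $r_\infty\le r_\eta\le r_0<\sqrt{2KN}$.

These ranks are necessary as well as sufficient. For the squared loss, rank-$r$ LoRA attains the optimum of full fine-tuning for all labels if and only if $r\ge r_\infty$ when $\lambda=0$, and if and only if $r\ge r_0$ when $\lambda>0$. To see necessity in the second case, let $\delta$ have least nuclear norm in its equivalence class. Some $S\in\mathcal S$ is then a subgradient of $\|\cdot\|_*$ at $\delta$. Choose the labels so that $\nabla\hat L(\delta)=-\lambda S$. Then $\delta$ is optimal, and every optimum has the same predictions and nuclear norm.

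**Density.** For $\theta\in[0,1)$, let $\rho_\theta$ be the least number such that
$$\dim\mathcal K\le\rho_\theta\,(\dim E+\dim F)$$
whenever a subspace $\mathcal K\subseteq\mathcal S$ satisfies $\|S-P_ESP_F\|_F\le\theta\|S\|_F$ for all $S\in\mathcal K$. In particular,
$$\rho:=\rho_0=\max_{E,F\neq 0}\frac{\dim\big(\mathcal S\cap(E\otimes F)\big)}{\dim E+\dim F}.$$
Any such $\mathcal K$ has dimension at most $\dim E\cdot\dim F$. Hence
$$\frac{M}{m+n}\le\rho\le\rho_\theta\le\frac{\sqrt M}2 .$$
The two ends are the global parameter count and the square-root law.

**The LoRA Jacobian.** For $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, define
$$\mathcal B_{U,V}(S)=(SV,\,S^\top U),\qquad S\in\mathcal S.$$
Its adjoint is $\mathcal B_{U,V}^*(A,B)=\Pi(AV^\top+UB^\top)$, the derivative of $(\mathbf u,\mathbf v)\mapsto\Pi(\mathbf u\mathbf v^\top)$ at $(U,V)$.

The *generic rank* $g$ is the least $k$ for which some $\mathcal B_{U,V}$ is injective. For $k\ge g$, a maximal minor of $\mathcal B_{U,V}$ is a nonzero polynomial in $(U,V)$, so Gaussian $U,V$ give injectivity almost surely. Thus $g$ can be computed by linear algebra.

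**Standard facts.** In a $q$-dimensional normed space, a ball of radius $R$ contains a $t$-net with at most $(1+2R/t)^q$ points. If $f$ is $1$-Lipschitz and $W$ is standard Gaussian, then
$$\operatorname{Var}f(W)\le1,\qquad \mathbb P\big(f(W)\le\mathbb Ef(W)-t\big)\le e^{-t^2/2}\quad(t\ge0).\tag{1}$$
See Boucheron et al. (2013, Theorems 3.20 and 5.6).

## 3 Parameter counting determines the minimum rank

A rank-$r$ update has at most $r(\dim E+\dim F)$ parameters inside the block $E\otimes F$. In this section, we show that running out of parameters in some block is essentially the only obstruction.

**Theorem 3.1.** *For every gradient space,*
$$\rho\le g\le r_\infty\le 2g\le 2(1+\rho)\Big(3+\ln_+\frac{M}{(1+\rho)^2}\Big).$$
*For $r<g$, the set $\{\Pi\delta:\operatorname{rank}\delta\le r\}$ has measure zero in $\mathcal S$. There are spaces of arbitrarily large dimension with $\rho\le1$ and $g\ge\frac12\log_2M-3$.*

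We need two lemmas. The first is the classical observation of Flanders.

**Lemma 3.2.** *Let $\mathcal K$ be a linear space of matrices, and let $v$ maximize $\dim(\mathcal Kv)$. If $S\in\mathcal K$ and $Sv=0$, then the columns of $S$ lie in $\mathcal Kv$.*

*Proof.* Let $S_1v,\dots,S_av$ be a basis of $\mathcal Kv$, and suppose $Sx\notin\mathcal Kv$. For small $t\ne0$, the vectors $S_i(v+tx)$ and $S(v+tx)/t=Sx$ are independent. This contradicts maximality. ∎

**Lemma 3.3.** *If $S_1,\dots,S_M$ is an orthonormal basis of $\mathcal S$, then*
$$\rho_\theta\le(1-\theta^2)^{-1}\Big\|\sum_iS_iS_i^\top\Big\|_{\rm op}.$$

*Proof.* The sum does not depend on the basis. Given $\mathcal K,E,F$ as in the definition of $\rho_\theta$, choose a basis extending one of $\mathcal K$. Each unit $S\in\mathcal K$ has $\|P_ES\|_F^2\ge1-\theta^2$. Therefore $(1-\theta^2)\dim\mathcal K\le\operatorname{tr}(P_E\sum_iS_iS_i^\top)$, which proves the claim. ∎

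*Proof of Theorem 3.1.* On $\mathcal S\cap(E\otimes F)$, the map $\mathcal B_{U,V}$ takes values in $E^k\times F^k$. This gives $\rho\le g$.

If $r<g$, every point is critical for $(\mathbf u,\mathbf v)\mapsto\Pi(\mathbf u\mathbf v^\top)$. By Sard's theorem the image has measure zero, so $g\le r_\infty$. If $\mathcal B_{U,V}$ is injective with $g$ columns, its adjoint is onto. Since $AV^\top+UB^\top$ has rank at most $2g$, we get $r_\infty\le2g$.

To bound $g$, we choose the columns of $U,V$ one pair at a time. Let $\mathcal K_j$ be the kernel after $j$ pairs and $q_j=\dim\mathcal K_j$, with $\mathcal K_0=\mathcal S$.

Choose $v$ to maximize the dimension of $E=\mathcal K_jv$, and let $\mathcal K'=\{S\in\mathcal K_j:Sv=0\}$. Choose $u$ to maximize the dimension of $F=\{S^\top u:S\in\mathcal K'\}$, and let $\mathcal K_{j+1}=\{S\in\mathcal K':S^\top u=0\}$. Two applications of Lemma 3.2 give $\mathcal K_{j+1}\subseteq E\otimes F$. Also $\dim E+\dim F=q_j-q_{j+1}$. Hence
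$$q_{j+1}\le\rho\,(q_j-q_{j+1}),\qquad q_{j+1}\le\tfrac14(q_j-q_{j+1})^2 .$$

The first inequality gives $q_{j+1}\le e^{-1/(1+\rho)}q_j$. So $q_j\le(1+\rho)^2$ after $\lceil(1+\rho)\ln_+(M/(1+\rho)^2)\rceil$ steps. The second gives $q_j\ge q_{j+1}+2\sqrt{q_{j+1}}$, so $\sqrt{q_j}$ drops by at least $1/2$ per step until it is zero. At most $2(1+\rho)$ further steps are needed, which proves the upper bound.

For the last claim, let $e\ge5$ and $n=2e-1$. Let $\mathcal S$ consist of the contraction maps $x\mapsto\iota_x\omega$ from $\mathbb R^n$ to $\Lambda^{e-1}\mathbb R^n$, where $\omega\in\Lambda^e\mathbb R^n$. Then $M=\binom ne<4^e$.

An orthonormal basis is indexed by the $e$-subsets $I$. The matrix $S_I$ has entries $\pm e^{-1/2}$ at the positions $(I\setminus\{j\},j)$ for $j\in I$. Each $(e-1)$-subset lies in $e$ of the sets $I$, so $\sum_IS_IS_I^\top$ is the identity. Lemma 3.3 gives $\rho\le1$.

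Now let $U,V$ have $e-4$ columns. The forms in $\Lambda^e(\operatorname{range}(V)^\perp)$ satisfy $SV=0$, and they form a space of dimension at least $\binom{e+3}3$. The condition $S^\top U=0$ imposes at most $(2e-1)(e-4)$ equations. The difference of these counts is $(e^3-6e^2+65e-18)/6>0$. So $\mathcal B_{U,V}$ has a kernel, and $g\ge e-3$. ∎

**Illustration of Theorem 3.1.** Let $\mathcal S$ consist of the matrices $\operatorname{diag}(S,D)$, where $S$ is an arbitrary $h\times h$ matrix and $D$ is a diagonal matrix of size $t\gg h^2$. Here $r_\infty=h$. The global parameter count gives about $1/2$, and the square-root law gives about $\sqrt{2t}$. The density lies between $h/2$ and $h$.

For a fully connected layer with one token and $K=1$, the gradients are $a_ib_i^\top$, with backward signals $a_i$ and activations $b_i$. Suppose $\|b_i\|\le1$ and the NTK Gram matrix has least eigenvalue $\lambda_{\min}>0$. Lemma 3.3 gives $\rho\le\|\sum_ia_ia_i^\top\|_{\rm op}/\lambda_{\min}$. Whenever this ratio is bounded, logarithmic rank suffices.

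## 4 GD finds a solution of nearly minimum rank

In this section, $\lambda=0$. We train both factors at rank $2k$ from the *two-sided initialization*
$$\mathbf u_0=[\alpha U,\ 0],\qquad \mathbf v_0=[0,\ \alpha V],\tag{2}$$
where $U,V$ are standard Gaussian with $k$ columns. As in ordinary LoRA, $\mathbf u_0\mathbf v_0^\top=0$.

Using both sides matters. For $\mathcal S=\{e_1x^\top:x\in\mathbb R^n\}$ we have $g=1$, but at the usual initialization $\mathbf u_0=0$ the Jacobian is onto only if the rank is at least $n$.

**Theorem 4.1.** *Let $\hat L$ be twice continuously differentiable with $\beta$-Lipschitz gradient, and let $k\ge g$. Almost surely, the singular values of $\mathcal B_{U,V}$ lie in an interval $[b/\chi,b]$ with $\chi<\infty$. Run GD on $\hat L(\mathbf u\mathbf v^\top)$ from (2) with step size $1/(2\beta b^2\alpha^2)$.*

*(a) For every $\delta^\star\ne0$ and $t\ge1$, and all sufficiently large $\alpha$,*
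$$\hat L(\mathbf u_t\mathbf v_t^\top)\le\hat L(\delta^\star)+\frac{2\beta\chi^2\|\delta^\star\|_F^2}{t}.$$

*(b) Suppose $\hat L$ is $\mu$-strongly convex on $\mathcal S$, as it is for the squared loss. For all sufficiently large $\alpha$, the iterates converge, and for all $t$,*
$$\hat L(\mathbf u_t\mathbf v_t^\top)-\min\hat L\le\Big(1-\frac{\mu}{8\beta\chi^2}\Big)^t\big(\hat L(0)-\min\hat L\big).$$

The proof is in Appendix A. Below rank $g$, almost no prediction vector of full fine-tuning can be expressed. At rank $2g\le2r_\infty$, GD succeeds for every label vector.

The speed depends on $\chi$, which can be huge when $\mathcal S$ is close to a space with a dense block. The next theorem shows that $\rho_\theta$ measures this effect from both sides.

**Theorem 4.2.**

*(a) For every $\Gamma\ge1$, we have $\rho_{1/(4\Gamma)}\le s_\Gamma\log_2(1+32\Gamma)$.*

*(b) Let $\theta,p\in(0,1)$, and let $J\ge1$ and $c\ge2\rho_\theta M^{1/J}$ be integers. Let $U,V$ be standard Gaussian with $k=2Jc$ columns. With probability at least $1-p$, the singular values of $\mathcal B_{U,V}$ lie in $[b/\chi,b]$, where*
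$$b=2\sqrt{kM/p},\qquad\chi=\Big(\frac{8JM}{\theta p}\Big)^J .$$

Combining the two theorems shows that expressive power implies efficient training.

**Corollary 4.3.** *In the setting of Theorem 4.1, suppose $s_\Gamma<\infty$ and fix $J\ge1$. At a rank of order $JM^{1/J}s_\Gamma\log(2\Gamma)$, the following holds with probability at least $1-p$. For every choice of labels, every $\delta^\star\neq0$, and every $\xi>0$, GD with sufficiently large $\alpha$ reaches loss at most $\hat L(\delta^\star)+\xi$ within*
$$\Big\lceil 2\beta\|\delta^\star\|_F^2\,(32JM\Gamma/p)^{2J}/\xi\Big\rceil$$
*steps.*

The bound does not involve the widths $m,n$. It is polynomial for fixed $J$. For $J=\lceil\log_2(2M)\rceil$, the rank overhead is $O(\log(2M)\log(2\Gamma))$ and the bound is quasi-polynomial.

### 4.1 Proof outline

Part (a) of Theorem 4.2 is a covering argument. Part (b) repeats the dimension reduction of Theorem 3.1 with approximate kernels. Lemma 3.2 gives no quantitative control, so we replace it with the following statement. It says that the approximate kernel of a random Jacobian lies near a small block.

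**Lemma 4.4.** *Let $\mathcal K\subseteq\mathbb R^{m\times n}$ have dimension $q\ge1$, and let $\tau>0$. Let $U,V$ have $c$ columns of independent standard complex Gaussian entries. Let $\mathcal K'\subseteq\mathcal K$ be spanned by the eigenvectors of the real quadratic form $\|SV\|_F^2+\|S^\top U\|_F^2$ with eigenvalue at most $\tau^2$. There are a random variable $\Xi\ge0$ and random subspaces $E,F$ such that*
$$\mathbb E\,\Xi\le\frac{6\tau^2q}c,\qquad\dim E+\dim F<\frac{2q}c,$$
*and $\|S-P_ESP_F\|_F^2\le\Xi\|S\|_F^2$ for all $S\in\mathcal K'$.*

Appendix B proves the lemma and the theorem.

## 5 Nearly minimum rank is attainable with weight decay

With weight decay, we must preserve the nuclear norm as well as the predictions. The benchmark is now $r_0$, or the smaller rank $r_\eta$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1]$, let $J\ge1$ be an integer, and set $\eta=(\varepsilon/500)^{2J+1}$. Given $\mathcal S$, an update $\delta$, and an integer $r\ge r_\eta$, a randomized algorithm computes in expected polynomial time an update $\delta'$ with*
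$$\delta'\sim\delta,\qquad\|\delta'\|_*\le(1+\varepsilon)\|\delta\|_*,\qquad\operatorname{rank}\delta'\le C_\varepsilon\,JM^{1/J}\,r\log^2d .$$
*Here $C_\varepsilon=C\varepsilon^{-2}\log^2(2/\varepsilon)$ for an absolute constant $C$. In particular, $J=\lceil\log_2(2M)\rceil$ and $r=r_0$ give rank $O(C_\varepsilon\,r_0\log^3d)$.*

We count arithmetic operations and solve semidefinite programs to polynomially many bits. Every random step can be verified, so a suitable $r$ can be found by doubling. For fixed $J$ and $\varepsilon$, the slack $\eta$ in the benchmark is a constant.

**Corollary 5.2.** *Let $\lambda>0$, and let $\delta^\star$ minimize the convex objective $\hat L(\delta)+\lambda\|\delta\|_*$. From $\delta^\star$ one can compute, in expected polynomial time, LoRA factors of rank $O(C_\varepsilon r_0\log^3d)$ with*
$$\hat L(\mathbf u\mathbf v^\top)+\tfrac\lambda2\big(\|\mathbf u\|_F^2+\|\mathbf v\|_F^2\big)\le\hat L(\delta^\star)+(1+\varepsilon)\lambda\|\delta^\star\|_* .$$

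*Proof.* Apply Theorem 5.1 to $\delta^\star$ and take a balanced factorization. ∎

**Illustration of Theorem 5.1.** Let $\mathcal S=\{\operatorname{diag}(S,\,S\otimes I_h):S\in\mathbb R^{h\times h}\}$. Every $\delta$ acts on $\mathcal S$ as $S\mapsto\langle S,XY^\top\rangle$ for some $X,Y\in\mathbb R^{h\times h}$ with $\|X\|_F\|Y\|_F\le\|\delta\|_*$. With row-wise vectorization, the matrix $\operatorname{vec}(X)\operatorname{vec}(Y)^\top$ in the second block acts in the same way. Hence $r_0=1$.

However, $\operatorname{diag}(I_h,0)$ has least nuclear norm in its class and has rank $\sqrt M$. No other equivalent update has its columns and rows in the same subspaces. Barvinok–Pataki reduction and Gaussian rounding both stay in these subspaces, so neither can lower the rank while keeping the predictions.

*Proof sketch of Theorem 5.1.* Before rounding, we move the update. A semidefinite program writes it as a sum of $J+1$ pieces, where piece $j$ is spread over at least about $M^{j/J}$ dimensions. Pieces that are more spread out receive a small discount. We round each piece to a Gaussian sample of low rank.

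The benchmark enters only in the analysis. Every possible sample has an equivalent update of rank $r$. These updates must lie mostly in one small subspace, since otherwise their average would earn a larger discount. They therefore have few parameters, and the predictions of the sample take few essentially different values. Gaussian concentration then forces these predictions to be close to their mean.

We repeat on the residual and finish with an exact correction from Theorem 4.2. Appendix C gives the full proof. ∎

## 6 The low-rank solution generalizes well

Let $L$ be the linearized population risk, and let the training data be i.i.d.

**Corollary 6.1.** *Suppose $\ell(\cdot,y)$ is $\Lambda$-Lipschitz and $\|\mathbf G^{(j)}(X)\|_F\le R$ almost surely. Let $\hat\delta$ minimize $\hat L$ over $\|\delta\|_*\le D$, and let $\delta'$ be the output of Theorem 5.1 on $\hat\delta$. With probability at least $1-p$,*
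$$L(\delta')\le\min_{\|\delta\|_*\le D}L(\delta)+C\Lambda RD\sqrt{\frac{K\log(2/p)}N},$$
*where $C$ is an absolute constant.*

*Proof.* Let $\delta_0$ attain the minimum, and let $\zeta$ be the last term. The Rademacher bound of Jang et al. (2024, Lemma C.5) gives, with probability at least $1-p$,
$$L(\delta)-L(\delta_0)\le\hat L(\delta)-\hat L(\delta_0)+\zeta\qquad\text{for all }\|\delta\|_*\le2D.$$
Now use $\|\delta'\|_*\le2D$ and $\hat L(\delta')=\hat L(\hat\delta)\le\hat L(\delta_0)$. ∎

## 7 Conclusion

In the NTK regime, the rank needed to compute LoRA solutions is close to the rank needed to express them for all labels, for every model and every set of inputs. The $\sqrt N$ law is the worst case of this statement.

We have not shown that GD with weight decay attains the rank of Theorem 5.1, or that GD runs in polynomial time at logarithmic rank overhead. Both remain open, as does an instance-wise theory beyond linearization.

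## References

- Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C., Musco, C., and Persson, D. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
- Bansal, N. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.
- Barvinok, A. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.
- Bernstein, D. I., Blekherman, G., and Sinn, R. Typical and generic ranks in matrix completion. *Linear Algebra Appl.*, 2020.
- Blekherman, G. and Teitler, Z. On maximum, typical and generic ranks. *Math. Ann.*, 2015.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.
- Flanders, H. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
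- Fortin, M. and Reutenauer, C. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 2004.
- Hu, E. J. et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- Jang, U., Lee, J. D., and Ryu, E. K. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.
- Kim, J., Kim, J., and Ryu, E. K. LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail). *ICML*, 2025.
- Malladi, S., Wettig, A., Yu, D., Chen, D., and Arora, S. A kernel-based view of language model fine-tuning. *ICML*, 2023.
- Natarajan, B. K. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.
- Nguyen-Chi, L., Nguyen, Q., Nguyen-Cung, T., and Nguyen, B. T. How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343, 2026.
- Oymak, S. and Soltanolkotabi, M. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.
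- Park, J. Rethinking the rank threshold for LoRA fine-tuning. arXiv:2605.03724, 2026.
- Pataki, G. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
- Recht, B., Fazel, M., and Parrilo, P. A. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.
- So, A. M.-C., Ye, Y., and Zhang, J. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 2008.
- Tang, T. and Toh, K.-C. Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices. arXiv:2410.23849, 2024.
- Zeng, Y. and Lee, K. The expressive power of low-rank adaptation. *ICLR*, 2024.
- Zhang, B., Fang, C., Ma, X., Teng, J., and Ma, Z. A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542, 2026.

## A Omitted proof of Theorem 4.1

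Write $\mathbf u=[\alpha U+u_1/\alpha,\ u_2/\alpha]$ and $\mathbf v=[v_1/\alpha,\ \alpha V+v_2/\alpha]$, and let $w=(u_1,u_2,v_1,v_2)$. Then
$$\Phi_\alpha(w):=\Pi(\mathbf u\mathbf v^\top)=\mathcal B_{U,V}^*(u_2,v_1)+\alpha^{-2}\,\Pi(u_1v_1^\top+u_2v_2^\top).$$
The algorithm is GD on $\varphi_\alpha=\hat L\circ\Phi_\alpha$ from $w_0=0$ with step size $\nu=1/(2\beta b^2)$. As $\alpha\to\infty$, both $\Phi_\alpha$ and $\varphi_\alpha$ converge in $C^2$ on bounded sets. The limit $\varphi_\infty$ is convex with $\beta b^2$-Lipschitz gradient.

**Part (a).** There is $w^\star$ with $\Phi_\infty(w^\star)=\Pi\delta^\star$ and $\|w^\star\|\le\chi\|\delta^\star\|_F/b$. For GD on $\varphi_\infty$, the standard bound for smooth convex functions gives
$$\varphi_\infty(w_t)-\hat L(\delta^\star)\le\frac{\|w^\star\|^2}{2\nu t}\le\frac{\beta\chi^2\|\delta^\star\|_F^2}t .$$
For fixed $t$, the loss after $t$ steps is continuous in $\alpha^{-2}$ at zero. This proves (a).

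**Part (b).** Let $e(w)=\varphi_\alpha(w)-\min\hat L$ and $e_t=e(w_t)$. Set
$$\kappa=\frac{\mu b^2}{2\chi^2},\qquad R_0=4\sqrt{e_0/\kappa},\qquad R_1=2R_0+\nu\|\nabla\varphi_\alpha(0)\| .$$
These numbers do not depend on $\alpha$.

For large $\alpha$, on the ball $\|w\|\le R_1$, the Hessian of $\varphi_\alpha$ has norm at most $1/\nu$, and the adjoint of $D\Phi_\alpha$ has least singular value at least $b/(2\chi)$. We also have $\nabla\hat L\in\mathcal S$ and $\|\nabla\hat L\|_F^2\ge2\mu(\hat L-\min\hat L)$. Hence $\|\nabla\varphi_\alpha\|^2\ge\kappa e$ on this ball.

If $\|w_t\|\le R_0$, then $\|w_{t+1}\|\le R_1$, and so $e_t-e_{t+1}\ge\frac\nu2\|\nabla\varphi_\alpha(w_t)\|^2$. It follows that
$$e_{t+1}\le(1-\nu\kappa/2)\,e_t,\qquad\|w_{t+1}-w_t\|\le\frac4{\sqrt\kappa}\big(\sqrt{e_t}-\sqrt{e_{t+1}}\big).$$
By induction, the whole path has length at most $R_0$. Thus the iterates converge, at the stated rate. ∎

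## B Omitted proofs of Lemma 4.4 and Theorem 4.2

*Proof of Lemma 4.4.* Write
$$\hat S=\begin{bmatrix}0&S\\S^\top&0\end{bmatrix},\qquad z=\begin{bmatrix}U\\V\end{bmatrix}\in\mathbb C^{d\times c}.$$
Let $B:S\mapsto\hat Sz$, extended complex-linearly to $\mathcal K\otimes\mathbb C$. Then $B=\sum_ez_eB_e$, where $e$ runs over the entries of $z$ and the operators $B_e$ are deterministic. Set
$$H=\tau^2I+B^*B,\qquad P=BH^{-1}B^* .$$
Then $0\preceq P\preceq I$ and $\operatorname{tr}P\le q$.

Complex Gaussian integration by parts says that $\mathbb E[z_ef]=\mathbb E[\partial f/\partial\bar z_e]$. Apply it to $f_e=\operatorname{tr}(H^{-1}B^*B_e)$. Since $\partial B^*/\partial\bar z_e=B_e^*$ and $\partial H/\partial\bar z_e=B_e^*B$,
$$\frac{\partial f_e}{\partial\bar z_e}=\operatorname{tr}\big(H^{-1}B_e^*(I-P)B_e\big).$$
Also $\sum_ez_ef_e=\operatorname{tr}P$. Therefore
$$\mathbb E\sum_e\operatorname{tr}\big(H^{-1}B_e^*(I-P)B_e\big)\le q .\tag{3}$$

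Let $\Pi'$ be the projection onto $\mathcal K'\otimes\mathbb C$. Splitting into real and imaginary parts gives $\|BS\|_F^2\le2\tau^2\|S\|_F^2$ on this space. So $\|H^{1/2}\Pi'\|_{\rm op}^2\le3\tau^2$, which is equivalent to $\Pi'\preceq3\tau^2H^{-1}$.

For an orthonormal basis $S_i$ of $\mathcal K'$,
$$\sum_eB_e\Pi'B_e^*=\Sigma\otimes I_c,\qquad\Sigma=\operatorname{diag}\Big(\sum_iS_iS_i^\top,\ \sum_iS_i^\top S_i\Big).$$
Define $\Xi=\frac2c\operatorname{tr}\big((I-P)(\Sigma\otimes I_c)\big)$. By (3), $\mathbb E\,\Xi\le6\tau^2q/c$.

Choose an orthonormal eigenbasis $x_1,\dots,x_d$ of $\Sigma$, with eigenvalues $\lambda_i$, such that each $x_i$ lies in $\mathbb R^m$ or in $\mathbb R^n$. The numbers $\pi_i=\operatorname{tr}\big(P(x_ix_i^\top\otimes I_c)\big)$ lie in $[0,c]$ and sum to at most $q$. Let $E\oplus F$ be spanned by the $x_i$ with $\pi_i>c/2$. Its dimension is less than $2q/c$. Every unit $S\in\mathcal K'$ extends to an orthonormal basis, so
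$$\|S-P_ESP_F\|_F^2\le\|(I-P_E)S\|_F^2+\|S(I-P_F)\|_F^2\le\sum_{\pi_i\le c/2}\lambda_i\le\frac2c\sum_i\lambda_i(c-\pi_i)=\Xi .$$
This proves the lemma. ∎

*Proof of Theorem 4.2(a).* Let $r=s_\Gamma<\infty$, and take $\mathcal K,E,F$ as in the definition of $\rho_\theta$ with $\theta=1/(4\Gamma)$. Let $\Pi_{\mathcal K}$ be the projection onto $\mathcal K$.

Every $S$ in the unit ball of $\mathcal K$ equals $\Pi_{\mathcal K}\delta'$ for some $\delta'$ with rank at most $r$ and $\|\delta'\|_*\le\Gamma$. For unit $S'\in\mathcal K$,
$$\langle S',\delta'-P_E\delta'P_F\rangle=\langle S'-P_ES'P_F,\delta'\rangle\le\tfrac14 .$$
Thus $S$ is within $1/4$ of $\Pi_{\mathcal K}(uv^\top)$ for some $(u,v)\in E^r\times F^r$ of norm at most $\sqrt{2\Gamma}$.

On this ball, $(u,v)\mapsto uv^\top$ is $2\sqrt{2\Gamma}$-Lipschitz. A net of radius $1/(8\sqrt{2\Gamma})$ therefore yields a cover of the unit ball of $\mathcal K$ by at most $(1+32\Gamma)^{r(\dim E+\dim F)}$ balls of radius $1/2$. By volume, at least $2^{\dim\mathcal K}$ balls are needed. Taking logarithms proves (a). ∎

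*Proof of Theorem 4.2(b).* Pair the $2Jc$ real columns as real and imaginary parts and divide by $\sqrt2$. This gives $J$ independent complex operators $B_1,\dots,B_J$, each with $c$ columns. For $S\in\mathcal S$,
$$\|\mathcal B_{U,V}S\|^2=2\sum_j\|B_jS\|_F^2 .$$
Set
$$\tau^2=\frac{\theta^2pc}{12JM},\qquad b_0^2=\frac{4JcM}p=\frac{b^2}2 .$$
The squared Hilbert–Schmidt norms of the $B_j$ on $\mathcal S$ have total expectation $2JcM$. So, with probability at least $1-p/2$, we have $\sum_j\|B_jS\|_F^2\le b_0^2\|S\|_F^2$ on $\mathcal S$. This is the upper bound on the singular values.

Let $\mathcal K_0=\mathcal S$. While $\mathcal K_{j-1}\ne0$, obtain $\mathcal K_j$ by applying Lemma 4.4 to $\mathcal K_{j-1}$ and $B_j$, conditionally on the earlier operators. Otherwise set $\mathcal K_j=0$. Each application has $\Xi\le\theta^2$ except with probability $p/(2J)$. When $\Xi\le\theta^2$,
$$\dim\mathcal K_j<\frac{2\rho_\theta}c\dim\mathcal K_{j-1}\le M^{-1/J}\dim\mathcal K_{j-1}.$$
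Hence $\mathcal K_J=0$ except with probability $p/2$.

Assume both events. Write $S\in\mathcal S$ as $S_1+\dots+S_J$ with $S_j\in\mathcal K_{j-1}\cap\mathcal K_j^\perp$, and let $y^2=\sum_j\|B_jS\|_F^2$. The spectral definition of $\mathcal K_j$ gives
$$\tau\|S_j\|_F\le\|B_j(S_j+\dots+S_J)\|_F\le y+b_0\sum_{i<j}\|S_i\|_F .$$
Thus $t_j=y/b_0+\sum_{i\le j}\|S_i\|_F$ satisfies $t_j\le(1+b_0/\tau)\,t_{j-1}$. Since $1+b_0/\tau\le8JM/(\theta p)$, we obtain $\|S\|_F\le t_J\le\chi y/b_0$. This is the lower bound. ∎

## C Omitted proof of Theorem 5.1

Define the seminorm
$$|\delta|=\min\{\|\delta'\|_*:\delta'\sim\delta\}.$$
It is computed by a semidefinite program, and it is a norm on the $M$-dimensional space of equivalence classes.

For a symmetric $d\times d$ matrix $Z$, let $\mathcal D(Z)$ be twice its upper right $m\times n$ block. With $\hat S$ as in Appendix B, we have $\langle S,\mathcal D(Z)\rangle=\langle\hat S,Z\rangle$, so $\|\mathcal D(Z)\|_*\le\|Z\|_*$. In particular,
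$$|\mathcal D(XX^\top-X'X'^\top)|\le(\|X\|_F+\|X'\|_F)\,\|X-X'\|_F .\tag{4}$$
By the singular value decomposition, every $\delta$ of rank at most $r$ equals $\mathcal D(QQ^\top)$ for some $Q\in\mathbb R^{d\times r}$ with $\|Q\|_F^2=\|\delta\|_*$.

**The program.** Set $a=\varepsilon/500$ and $h=\lceil M^{1/J}\rceil$. For $0\le j\le J$, define
$$D_j=h^j,\qquad\gamma_j=a^{2(J-j)+1},\qquad\mathcal C_j=\{Z\succeq0:\ D_jZ\preceq(\operatorname{tr}Z)I\}.$$
Each $\mathcal C_j$ is a convex cone, and $\mathcal C_0$ is the whole positive semidefinite cone. Note that $\gamma_0=\eta$, $\gamma_J=a$, and $D_J\ge M$. Given $\delta$, solve
$$\text{minimize}\ \sum_{j=0}^J(1-\gamma_j)\operatorname{tr}Z_j\quad\text{subject to}\quad Z_j\in\mathcal C_j,\quad\mathcal D\Big(\sum_jZ_j\Big)\sim\delta .\tag{5}$$
The program is feasible using $Z_0$ alone with trace $|\delta|$, and its sublevel sets are compact. For an optimal solution, the weights $p_j=\operatorname{tr}Z_j$ therefore satisfy
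$$P:=\sum_jp_j\le\frac{|\delta|}{1-a}.$$
We discard the pieces with $p_j=0$ and set $\sigma_j=Z_j/p_j$ for the others. Then $\operatorname{tr}\sigma_j=1$ and $\|\sigma_j\|_{\rm op}\le1/D_j$.

The first lemma says that no nearly as cheap representation of a piece is much more spread out.

**Lemma C.1.** *Let $j<J$. Suppose $Z\succeq0$, $\operatorname{tr}Z\le1+\eta$, and $\mathcal D(Z)\sim\mathcal D(\sigma_j)$. Then the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Z$ satisfy $\sum_{i>D_{j+1}}\lambda_i\le2a^2$.*

*Proof.* Write $D=D_{j+1}$ and call the sum $t$. We may assume $D<d$. Let $Z'$ have the eigenvectors of $Z$ and the eigenvalues $\min(\lambda_i,\lambda_D)$. Then $\operatorname{tr}Z'=D\lambda_D+t$, so $Z'\in\mathcal C_{j+1}$. Also $Z-Z'\in\mathcal C_0$.

In (5), remove $Z_j$, add $p_jZ'$ to piece $j+1$, and add $p_j(Z-Z')$ to piece $0$. The result is feasible. The objective changes by at most
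$$p_j\big(\operatorname{tr}Z-\gamma_{j+1}\operatorname{tr}Z'-1+\gamma_j\big)\le p_j\big(\eta+\gamma_j-\gamma_{j+1}t\big).$$
By optimality the change is non-negative. Hence $t\le2\gamma_j/\gamma_{j+1}=2a^2$. ∎

**Lemma C.2.** *Let $k=\lceil4rha^{-2}\ln(7/a)\rceil$. Let $W\in\mathbb R^{d\times k}$ be standard Gaussian, and set $X=\sigma_j^{1/2}W/\sqrt k$. Then*
$$\mathbb E\,|\mathcal D(XX^\top-\sigma_j)|\le58a .$$

*Proof.* We first find a fixed matrix $\delta^\circ$ and a set $\Omega$ of matrices $W$ such that
$$\mathbb P(\Omega)\ge\tfrac12(a/7)^{rhD_j},\qquad\|X\|_F\le2\ \text{ and }\ |\mathcal D(XX^\top)-\delta^\circ|\le24a\ \text{ on }\Omega .\tag{6}$$
Since $\mathbb E\|X\|_F^2=1$, we have $\|X\|_F\le2$ with probability at least $3/4$.

*Case $j=J$.* When $\|X\|_F\le2$, the class of $\mathcal D(XX^\top)$ lies in the ball of radius $4$ of an $M$-dimensional normed space. This ball has a $2a$-net with at most $(7/a)^M$ points. Since $M\le D_J$, the pigeonhole principle gives (6).

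*Case $j<J$.* Since $r\ge r_\eta$, for each $W$ there is $Q=Q(W)\in\mathbb R^{d\times r}$ with
$$\mathcal D(QQ^\top)\sim\mathcal D(XX^\top),\qquad\|Q\|_F^2\le(1+\eta)\|X\|_F^2 .$$
These conditions are semialgebraic, so $Q(W)$ can be chosen semialgebraic and hence measurable. The algorithm never computes it.

Because $\mathbb EXX^\top=\sigma_j$, the matrix $Z=\mathbb E\,QQ^\top$ satisfies the hypotheses of Lemma C.1. So there is a fixed subspace $T$ of dimension at most $hD_j$ with
$$\mathbb E\|(I-P_T)Q\|_F^2\le2a^2 .$$
With probability at least $1/2$, both $\|X\|_F\le2$ and $\|(I-P_T)Q\|_F\le3a$. On this event $\|Q\|_F\le3$.

The ball of radius $3$ in $T^r$ contains an $a$-net with at most $(7/a)^{rhD_j}$ points. By the pigeonhole principle, some net point $Q^\circ$ satisfies $\|Q-Q^\circ\|_F\le4a$ on a subevent $\Omega$ with the probability required in (6). By (4), $\delta^\circ=\mathcal D(Q^\circ Q^{\circ\top})$ satisfies (6).

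*Concentration.* Let $f(W)$ be the Euclidean distance from $W$ to $\Omega$. It is $1$-Lipschitz and vanishes on $\Omega$. By (1),
$$\mathbb Ef^2\le1+2\ln\frac1{\mathbb P(\Omega)}\le4rhD_j\ln(7/a).$$
The map $W\mapsto X$ is $(kD_j)^{-1/2}$-Lipschitz. So the distance from $X$ to the image of $\Omega$ is at most $\Delta=f/\sqrt{kD_j}$, and $\mathbb E\Delta^2\le a^2$. By (4) and (6),
$$\mathbb E\,|\mathcal D(XX^\top)-\delta^\circ|\le24a+\mathbb E\,[\Delta(4+\Delta)]\le29a .$$
Jensen's inequality gives $|\mathcal D(\sigma_j)-\delta^\circ|\le29a$. The triangle inequality finishes the proof. ∎

We now assemble the algorithm.

**One round.** Solve (5), draw $X_j$ for each piece as in Lemma C.2, and set
$$\delta_1=\sum_jp_j\,\mathcal D(X_jX_j^\top).$$
Its rank is at most $(J+1)k$. We have $\operatorname{Var}\|X_j\|_F^2\le2/k\le a^2$. Hence the quantity
$$|\delta-\delta_1|+\sum_jp_j\,\big|\|X_j\|_F^2-1\big|$$
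has expectation at most $59aP$, and it is at most $118aP$ with probability at least $1/2$. In that case,
$$|\delta-\delta_1|\le120a\,|\delta|,\qquad\|\delta_1\|_*\le(1+120a)\,|\delta| .\tag{7}$$
We redraw until (7) holds.

**Iteration.** Apply a round to the residual $\delta-\delta_1$, and continue in the same way. Since $120a\le1/4$, after $t$ rounds the residual $\delta_{\rm res}=\delta-\sum_{i\le t}\delta_i$ satisfies
$$|\delta_{\rm res}|\le4^{-t}|\delta|,\qquad\sum_{i\le t}\|\delta_i\|_*\le\frac{1+120a}{1-120a}\,|\delta|\le\Big(1+\frac{2\varepsilon}3\Big)|\delta| .$$

**Exact correction.** Since $r\ge r_\eta$, we have $s_\Gamma\le r$ for $\Gamma=2\sqrt d$. Apply both parts of Theorem 4.2 with $\theta=1/(4\Gamma)$, $p=1/4$, $c=\lceil4r\log_2(1+32\Gamma)\rceil$, and $\lceil\log_2(2M)\rceil$ in place of $J$. Because $M\le d^2$, this uses $k'=O(r\log^2d)$ columns and gives $\ln\chi=O(\log^2d)$.

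With probability at least $1/2$, the least singular value of $\mathcal B_{U,V}$ is at least $4\sqrt{k'}/\chi$ and $\|U\|_F^2+\|V\|_F^2\le4k'd$. We redraw until both hold.

Let $(A,B)$ be the least-norm solution of $\mathcal B_{U,V}^*(A,B)=\Pi\delta_{\rm res}$. Since $\|\Pi\delta_{\rm res}\|_F\le|\delta_{\rm res}|$,
$$\|AV^\top+UB^\top\|_*\le\|A\|_F\|V\|_F+\|U\|_F\|B\|_F\le\sqrt d\,\chi\,4^{-t}|\delta| .$$
This is at most $\varepsilon|\delta|/3$ for some $t=O(\log^2d+\log(2/\varepsilon))$. The output
$$\delta'=\sum_{i\le t}\delta_i+AV^\top+UB^\top$$
satisfies $\delta'\sim\delta$ and $\|\delta'\|_*\le(1+\varepsilon)\|\delta\|_*$. Its rank is at most $t(J+1)k+2k'$, which is the stated bound.

**Running time.** In expectation, the algorithm solves $O(t)$ semidefinite programs of polynomial size. Exact solutions were assumed only for convenience. Suppose (5) is solved to additive error $a\eta|\delta|/(J+1)$. Then Lemma C.1 holds with $3a^2$ for every piece with $p_j\ge a|\delta|/(J+1)$. The lighter pieces contribute at most $2a|\delta|$ to the expected error. This changes only the numerical constants in (7), which the choice $a=\varepsilon/500$ still accommodates: with $140a$ in place of $120a$, the residual contracts by a factor of at least $3$ and the total norm is at most $(1+0.8\varepsilon)|\delta|$. So polynomially many bits suffice. ∎
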